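# A Counting Proof of the $k$-Nearest Neighbor Error Bounds for Anatomized Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the error bounds of Mancuhan and Clifton for $k$-nearest neighbor classification on anatomized data. We first count the instances that have a neighbor with a noticeably different posterior probability. We then obtain the bounds for all odd $k$ by exchanging the two class labels. The proof needs 1) no lemma on the convergence of nearest neighbors, 2) no continuity assumption, and 3) no analysis of distance ties. We also show when the bounds carry over to the dependent rows of an actual anatomized table.

## I. Introduction

A data holder often wants to release records for learning while hiding which sensitive value belongs to whom. Anatomy [15] does this by publishing identifying and sensitive attributes in separate tables, linked only by a group number. Mancuhan and Clifton [11] train the $k$-nearest neighbor ($k$-NN) classifier on the join of these tables. Their main result, Theorem 1 together with its extension to odd $k$, is

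$$R_A^*\le\cdots\le R_A^5\le R_A^3\le R_A\le 2R_A^*. \tag{1}$$

Here $R_A^k$ is the limiting $k$-NN error, $R_A=R_A^1$, and $R_A^*$ is the Bayes error of the anatomized distribution. Their other two theorems are Taylor approximations stated without remainder terms, and are not treated here.

The hypothesis stated in [11] is that the test point is an atom, or a continuity point of one class likelihood *or* the other. The proof sketch there defers to Cover and Hart [5], who need continuity of *both*. The known proofs that reach the stated hypothesis use either a differentiation theorem for measures, or a convergence lemma combined with Stone's integral inequality.

This paper makes the following contributions:

1. We prove (1) for every distribution, every norm and every tie-breaking rule that ignores the labels. The only result quoted without proof, beyond elementary facts, is Lusin's theorem.
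2. We replace both the convergence lemma and the integral inequality by one count. The device is to apply Stone's pigeonhole argument to finitely many auxiliary points as well as to sample points.
3. As a supplement, we remove in two settings the assumption of [11] that the rows of the join are independent.

Section II reviews earlier proofs and Section III fixes the notation. Section IV contains the whole proof of (1). Section V treats dependent rows.

## II. Related Work

For independent samples, inequality (1) is classical. Cover and Hart showed that the nearest neighbor converges to the test point, and passed to the limit by continuity and dominated convergence [5]. Their argument does not reach the hypothesis of [11]. For instance, let class 1 be uniform on $[0,1]$ and class 2 be uniform on a Cantor set of positive length. The first likelihood is continuous almost everywhere, but the posterior is discontinuous on a set of positive probability.

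Stone removed continuity assumptions by a covering with cones [14]. Devroye obtained the limiting 1-NN error for every distribution from the Lebesgue–Besicovitch differentiation theorem [7]. Cesari and Colomboni determined how that approach depends on tie-breaking [3]. Devroye et al. gave the textbook proof [8, Ch. 5]. It establishes convergence of the neighbors, derives from the cones an inequality $E f(X')\le\gamma E f(X)$ for the nearest neighbor $X'$ and all $f\ge0$, and combines the two by approximating the posterior with a continuous function.

The arguments closest to ours combine Stone's cones with Lusin's theorem. They appear in Pestov [13], Collins et al. [4, Sec. 3], and Azadkia and Chatterjee [1, Lemma 11.7]. Our Lemma 1 is Stone's, in the form used in [4], where it is noted that ties play no role in it. Both [1] and [4] still use the convergence of neighbors as a separate step.

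Kulkarni and Posner [10] and Dasgupta and So [6] counted nearest neighbor mistakes by coverings, and Section IV-C adapts the mutually labeling sets of [6]. The label exchange in Section IV-B is the familiar reason why majority voting is optimal among equally reliable voters [12]. Bailey and Jain proved the corresponding fact for weighted nearest neighbor rules [2].

We claim no novelty for these ingredients. What we have not found in earlier work is the auxiliary set in Lemma 2, which lets the cone count do the work of the convergence lemma.

## III. Definitions and Notations

Each of $N$ individuals has $d$ identifying attributes, one sensitive attribute and a class label in $\{1,2\}$.

**Definition 1.** Divide the individuals into groups whose members have distinct sensitive values. The *anatomized training data* $D_A$ has one row for each individual and each sensitive value in that individual's group. The row *displays* this value and carries the identifying attributes and the label of the individual, its *owner*. Groups of size $l$ give $n=Nl$ rows.

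**Definition 2.** For odd $k$, the *anatomized $k$-NN classifier* returns the majority label of the $k$ rows of $D_A$ nearest to the test point.

In Section IV we use the sampling model of [11]. The test instance $(X_0,C_0)$ and the rows $(X_1,C_1),\dots,(X_n,C_n)$ are i.i.d. with a law $P_A$ on $\mathbb R^{d+1}\times\{1,2\}$. We fix a Borel version of the posterior $q(x)=\Pr(C_0=1\mid X_0=x)$, so that

$$R_A^*=E\min\{q(X_0),\,1-q(X_0)\}.$$

The error probability with $n$ rows is $R^k_{A,n}$. Its limit as $n\to\infty$, whose existence we prove, is $R_A^k$.

Distance is measured by any norm $\|\cdot\|$, which includes the quadratic metric of [11]. Ties may be broken by any measurable rule based on the positions, the indices and independent randomness.

**Definition 3.** Given points $x_0,\dots,x_n$, the index $i$ *sees* a point $z$ if $z\ne x_i$ and fewer than $k$ indices $j\ne i$ satisfy $\|x_j-x_i\|<\|z-x_i\|$.

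The point $z$ need not belong to the sample. Two facts are immediate:

- **(a)** However ties are broken, each of the $k$ selected neighbors of $x_0$ equals $x_0$ or is seen by $0$.
- **(b)** If $i$ sees $y$ and $0<\|z-x_i\|<\|y-x_i\|$, then $i$ sees $z$.

We use *Lusin's theorem* in the following form [9, Ch. 7]. For a Borel probability measure $\mu$ on a Euclidean space, a real Borel function $f$ and $\eta>0$, there is a compact set $K$ such that $\mu(K)\ge1-\eta$ and the restriction of $f$ to $K$ is continuous.

## IV. Error Bounds of Anatomized $k$-NN

We first give the count. We then prove the bounds for 1-NN and extend them to all odd $k$.

### A. The Count

**Lemma 1** (Stone). *There is a constant $\gamma$, depending only on the normed space, such that every point $z$ is seen by at most $k\gamma$ indices.*

*Proof.* Split the unit sphere, which is compact, into $\gamma$ pieces of diameter less than 1. Translate so that $z=0$. If more than $k\gamma$ indices see $z$, then $k+1$ of them have their directions $x_i/\|x_i\|$ in the same piece. Among these, let $x_i=au$ have the largest norm and let $x_j=bv$ be any of the other $k$, with unit vectors $u,v$ and $0<b\le a$. Then

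$$\|x_i-x_j\|\le(a-b)+b\|u-v\|<a=\|x_i-z\|.$$

So $i$ does not see $z$, a contradiction. ∎

The idea of the next lemma is that an instance with a misleading neighbor either is exceptional or sees one of a small number of points. By Lemma 1, few instances can do so.

**Lemma 2.** *Let $f$ be a real Borel function and $\varepsilon>0$. Call an index $i$ bad if it sees some $X_j$ with $|f(X_j)-f(X_i)|\ge\varepsilon$. Then $\Pr(0\text{ is bad})\to0$ as $n\to\infty$.*

*Proof.* Given $\eta>0$, take $K$ from Lusin's theorem for $f$ and the law of $X_0$. The set

$$\Delta=\{(x,y)\in K\times K:\ |f(x)-f(y)|\ge\varepsilon\}$$

is compact. It is covered by the open sets

$$O_z=\{(x,y):\ 0<\|z-x\|<\|y-x\|\},\qquad z\in\mathbb R^{d+1},$$

since we may take $z=(x+y)/2$. Choose a finite set $Z$ such that the sets $O_z$, $z\in Z$, cover $\Delta$. It depends on neither $n$ nor the sample.

Let $W=\{j:X_j\notin K\}$, and suppose that $i\notin W$ is bad because it sees $X_j$. Either $j\in W$, or $(X_i,X_j)\in\Delta$ and then $i$ sees a point of $Z$ by (b). Lemma 1 therefore gives

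$$\#\{\text{bad indices}\}\le |W|+k\gamma\,(|W|+|Z|).$$

By symmetry, all $n+1$ indices are equally likely to be bad. Also $E|W|\le(n+1)\eta$. Taking expectations,

$$\Pr(0\text{ is bad})\le(1+k\gamma)\eta+\frac{k\gamma|Z|}{n+1}.$$

Let $n\to\infty$ and then $\eta\to0$. ∎

### B. The Bounds

Let $e_k(p)$ be the probability that one label differs from the majority of $k$ further labels, when all are independent and equal to 1 with probability $p$.

**Theorem 1** (Error bounds). *For every law $P_A$ and every odd $k$, the limit $R_A^k$ exists and equals $E\,e_k(q(X_0))$. Moreover,*

$$R_A^*\le\cdots\le R_A^5\le R_A^3\le R_A\le2R_A^*(1-R_A^*)\le2R_A^*.$$

*Proof. Step 1: the limit.* Condition on the positions and the tie-breaking randomness. The labels of the test instance and its $k$ neighbors are then independent, and the label of $X_j$ equals 1 with probability $q(X_j)$. The error probability is affine in each of these parameters and lies in $[0,1]$. Hence moving one parameter by $t$ changes it by at most $|t|$.

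Move the $k$ parameters of the neighbors to $q(X_0)$. By (a), with badness defined by $f=q$,

$$\bigl|R^k_{A,n}-E\,e_k(q(X_0))\bigr|\le k\varepsilon+\Pr(0\text{ is bad}).$$

Lemma 2 gives the limit, since $\varepsilon$ is arbitrary.

*Step 2: the 1-NN bounds.* Fix $p$ and let $r=\min\{p,1-p\}$. Call a class of probability $r$ *rare*, choosing either class if $r=1/2$. If $w_k$ is the probability that the rare class wins among $k$ votes, then

$$e_k(p)=r(1-w_k)+(1-r)w_k=r+(1-2r)w_k\ge r. \tag{2}$$

As $w_1=r$, we have $e_1(p)=2r(1-r)$. Put $p=q(X_0)$ and take expectations. Since $Er=R_A^*$ and $E r^2\ge(Er)^2$, we get $R_A^k\ge R_A^*$ and $R_A\le2R_A^*(1-R_A^*)$.

*Step 3: odd $k>1$.* Among sequences of $k+2$ votes, let $G$ contain those in which the rare class wins overall but loses the first $k$ votes. Let $H$ contain those in which it loses overall but wins the first $k$.

Exchanging the two labels maps $G$ bijectively onto $H$. A sequence in $G$ has a majority of rare votes, so the exchange does not lower its probability. Thus

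$$w_{k+2}-w_k=\Pr(G)-\Pr(H)\le0.$$

By (2), $e_{k+2}\le e_k$, and hence $R_A^{k+2}\le R_A^k$. ∎

### C. Other Metrics

Theorem 1 covers the setting of [11]. One may also want (1) in the setting of [5], where the metric is any separable one and almost every point is an atom or a continuity point of both likelihoods. Almost every point is then an atom or a continuity point of the posterior $q$ given by Bayes' formula. In this case Lemma 2 for $f=q$ follows from a count that uses neither cones nor Lusin's theorem.

Call a set *safe* if it is a single atom, or an open ball $B(c,\rho)$ such that any two values of $q$ on $B(c,3\rho)$ differ by less than $\varepsilon$. By separability, countably many safe sets cover almost every point. So finitely many, say $m$, cover all but probability $\eta$.

A safe set holding more than $k$ sample points holds no bad one. Indeed, at an atom these points see nothing, and in a ball they see only points of $B(c,3\rho)$. Hence at most $km$ covered indices are bad, and symmetry gives

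$$\Pr(0\text{ is bad})\le\eta+\frac{km}{n+1}.$$

The proof of Theorem 1 now applies unchanged.

### D. Comparison of Proofs

**Table I. Summary of the ingredients**

| | Cover and Hart [5] | Stone's method [8], [1] | Sections IV-A and IV-B |
|---|---|---|---|
| Reaches the hypothesis stated in [11] | no | yes | yes |
| The support has full measure | used | used | not used |
| Neighbor convergence lemma | used | used | not used |
| Dominated convergence | used | used | not used |
| Inequality $Ef(X')\le\gamma Ef(X)$ | not used | used | not used |
| Cone count | not used | used | used |
| Lusin's theorem or continuous approximation | not used | used | used |

Our proof uses a proper subset of the ingredients of Stone's method. Steps 2 and 3 also replace the binomial series on which [11] relies. When both likelihoods are continuous and $k=1$, the proof in [5] is already short. In that special case Section IV-C avoids its limit theorems but is of similar length.

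## V. Error Bounds with Dependent Rows

Nothing in this section is needed for Theorem 1. In an actual join, rows with the same owner are dependent, and an unprotected test instance need not have law $P_A$. The second difference can make (1) false.

**Example.** Let (identifier, sensitive value, label) be uniform on $(0,1,1)$, $(0,2,2)$, $(1,3,1)$, $(1,4,2)$. Pair individuals having identifier 0 at random with individuals having identifier 1, and suppress the $o(N)$ left over. Half of the joined rows lie at $(0,3)$, $(0,4)$, $(1,1)$, $(1,2)$, where the two labels are asymptotically equally frequent. The other half are original rows, so $R_A^*=1/4$. With probability tending to one, an unprotected test point coincides with at least $k$ rows, all carrying its label. Its error therefore tends to $0<R_A^*$.

We give two settings in which the bounds do hold for the actual join. In both, the sensitive attribute takes values in a finite set $\mathcal S$.

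In the first setting, the sensitive values and the groups are fixed. The pairs (identifiers, label) of the individuals are independent, with law $Q_t$ when the sensitive value is $t$. This is the conditional law of i.i.d. data grouped using only the sensitive values and independent randomness. A row has *type* $(t,s)$ if its owner has value $t$ and it displays $s$. Let $n_{ts}$ be the number of such rows.

**Theorem 2** (Random grouping). *Suppose that $n_{ts}/n\to\theta_{ts}$, and that $n_{ts}=0$ whenever $\theta_{ts}=0$. Let $P_A$ be the law of a row whose type is drawn from $\theta$. If the test instance is an independent draw from $P_A$ and ties are broken by i.i.d. uniform priorities, then the error on $D_A$ tends to the value $R_A^k$ of Theorem 1.*

*Proof.* Let $D'$ be a table of $n$ i.i.d. rows from $P_A$, with type counts $m_{ts}$. Condition on these counts and on the test instance, whose sensitive value we call $s$.

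The rows of $D_A$ displaying $s$ have different owners and so are independent. For each $t$, we may therefore realize the rows of type $(t,s)$ in the two tables, with their priorities, as the first $n_{ts}$ and the first $m_{ts}$ entries of one i.i.d. list. If $\theta_{ts}=0$, both segments are empty. Otherwise, for large $n$, the $k$ nearest entries of the longer segment occupy uniformly random places in it. They all lie in the shorter segment, except with probability at most

$$k\,|n_{ts}-m_{ts}|\,/\max\{n_{ts},m_{ts}\}.$$

The mean of this bound tends to zero by the law of large numbers. So, with probability tending to one, the two tables have the same $k$ nearest rows among those displaying $s$.

Rows displaying other values are at distance at least some fixed $\delta>0$ from the test point. Lemma 2, applied to each coordinate function, shows that with probability tending to one the $k$ neighbors in $D'$ are closer than $\delta$. When both events occur, the two classifiers agree. ∎

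**Theorem 3** (Arbitrary grouping). *Let the individuals and the unprotected test instance be i.i.d., with a posterior $q$ that depends only on the identifying attributes. Let all individuals be grouped by any measurable rule based on the positions and independent randomness. Then anatomized $k$-NN has the same limiting error as $k$-NN on the original data.*

*Proof.* Apply Definition 3 to the original points $X_i=(U_i,S_i)$, $0\le i\le N$, where $S_i$ is the sensitive value. The join contains every original training row, so (a) holds for the neighbors selected from $D_A$. Call $i$ bad if it sees some $(U_j,s)$, $s\in\mathcal S$, with $s\ne S_i$ or $|q(U_j)-q(U_i)|\ge\varepsilon$.

Take a Lusin set $K_0$ for $q$ and the law of $U_0$, and put $K=K_0\times\mathcal S$. The pairs in $K\times K$ that differ in sensitive value, or by at least $\varepsilon$ in $q$, form a compact set missing the diagonal. Define $Z$ and $W$ as in Lemma 2. A bad index outside $W$ sees a point of $Z$ or a point $(U_j,s)$ with $j\in W$. Hence

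$$\Pr(0\text{ is bad})\le(1+k\gamma|\mathcal S|)\eta+\frac{k\gamma|Z|}{N+1},$$

and this probability tends to zero as before.

If $0$ is not bad, all $k$ neighbors display $S_0$ and so have different owners. Their labels and the test label are then independent given the positions, the groups and the tie-breaking. Step 1 of Theorem 1 gives the limit $E\,e_k(q(U_0))$, which by Theorem 1 is also the limit for the original data. ∎

## VI. Conclusion

The error bounds of anatomized $k$-NN follow from one count and one exchange of labels. Finitely many auxiliary points make the usual convergence lemma unnecessary, and the count handles atoms, discontinuities and distance ties without separate cases. The bounds also hold for the actual join in the settings of Theorems 2 and 3, although they can fail for unprotected test data in general.
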